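# Arbitrarily Small Misalignment Can Reverse Sharpness-Aware Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Near a manifold of interpolating minimizers, Sharpness-Aware Minimization (SAM) is known to descend the Hessian trace at batch size one and the top Hessian eigenvalue at full batch. Both results rest on the alignment of the perturbation with a top eigenvector. Luo et al. (2024) found this alignment to be poor in practice, concluded that the regularization is weakened, and proposed Eigen-SAM as a remedy. We ask whether misalignment can reverse the regularization. We derive the slow dynamics of both algorithms at every batch size and show that misalignment produces a torque, which converts rotation of the Hessian eigenvectors into drift. For every sample size $n\ge3$, we construct one analytic least-squares problem on which SAM, at every batch size from $2$ to $n-1$, multiplies all nonzero Hessian eigenvalues by an arbitrarily large factor, although its average alignment is arbitrarily close to perfect. Eigen-SAM does the same, and also does so at batch size one, where SAM flattens. More generally, both algorithms can be made to follow any smooth vector field, whatever the sharpness does along it.

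## 1 Introduction

SAM (Foret et al., 2021) is designed to find flat minima, and there is precise evidence that it does. Wen et al. (2022) proved that, for small learning rate $\eta$ and radius $\rho$, it drifts along the manifold of minimizers over $\Theta(\eta^{-1}\rho^{-2})$ steps. With the full batch it descends the top Hessian eigenvalue, and with batch size one it descends the trace. In both cases the perturbation aligns with the top eigenvector of the Hessian of the current batch. They note that this need not happen for other batch sizes.

Luo et al. (2024) studied mini-batch SAM through the cubic term of its drift. They showed that this term is the gradient of the expected top mini-batch eigenvalue when the alignment is $1-O(\rho)$. Having measured much poorer alignment in practice, they proposed Eigen-SAM, which tilts the perturbation toward an estimate of the top eigenvector.

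In this account, misalignment costs efficiency. One might therefore expect a nearly aligned SAM to reduce sharpness somewhat more slowly, or to reduce some quantity between the trace and the top eigenvalue. We ask: *can misalignment change the direction of the regularization, and does Eigen-SAM prevent this?* It can, and Eigen-SAM does not. The effect needs no label noise, momentum or large learning rate.

Our contributions are the following.

- We describe the slow dynamics of SAM and Eigen-SAM at every batch size, with no relation imposed between $\eta$ and $\rho$ (Theorem 4.1), and isolate the torque (Proposition 4.3).
- We determine the law of the perturbation when one sample is much sharper than the others (Theorem 5.1). This is the main technical step.
- We show that SAM can increase every nonzero Hessian eigenvalue at all batch sizes $1<b<n$, and Eigen-SAM at all batch sizes $1\le b<n$ (Theorem 5.2). Thus the two batch sizes treated by Wen et al. are the only ones at which SAM has a general flattening guarantee in this limit. We also find the alignment needed to exclude reversal, up to a factor depending on $n$ (Corollary 5.2.1).
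- We show that the slow dynamics can approximate any vector field, independently of the Hessian spectrum (Theorem 5.3).

## 2 Related work

**Implicit bias of SAM.** The closest results are those of Wen et al. (2022) and Luo et al. (2024) described above. Bartlett et al. (2023) found the two-cycle of full-batch SAM along the top eigenvector, and our construction uses such an oscillation as a driving force. The SDE models of Compagnoni et al. (2023) and Luo et al. (2024, 2025) allow mini-batches but cover $O(1/\eta)$ steps, which is too short to see the drift studied here. Duan et al. (2026) argue from the angle between the gradient and the top eigenvector that SAM may move toward sharp regions. Deng and Pang (2026) bound the sharpness of linearly stable minima; their bound diverges as $\eta,\rho\to0$, so it is compatible with our results. To our knowledge, no earlier theorem shows that mini-batch SAM can ascend sharpness in the small-step limit.

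**Non-gradient drift and averaging.** Following an observation of Damian et al. (2021), Li et al. (2022) built a "$k$-phase motor" in which SGD circles a manifold of minimizers under a designed noise covariance. Xu et al. (2026) give a solvable model in which noise drives SGD toward sharper minima. In our problems all sample gradients vanish on the manifold, so there is no noise covariance to design, and SAM must generate the driving fluctuations itself. Our averaging argument uses the occupation-measure method of Kurtz (1992). As in Artstein and Vigodner (1996), we allow the fast system to have several invariant measures.

## 3 Preliminaries

### 3.1 Notations

Let $r_0,\dots,r_{n-1}:\mathbb R^d\to\mathbb R$ be smooth residuals. A mini-batch $\gamma$ is a uniformly random $b$-element subset of $\{0,\dots,n-1\}$, drawn independently at each step. Set
$$f_\gamma=\frac1{2b}\sum_{i\in\gamma}r_i^2,\qquad f=\mathbb Ef_\gamma,\qquad \Gamma=\{x:f(x)=0\}.$$
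As in the batch-size-one analysis of Wen et al., we assume that the $n$ gradients $\nabla r_i$ are linearly independent at each point of $\Gamma$. Then $\Gamma$ is a manifold and these gradients span its normal space. We write $\pi$ for the nearest-point projection onto $\Gamma$, $P_x$ for the tangent projection, and $\nabla_\Gamma$ for the gradient along $\Gamma$.

The top eigenvalue of a symmetric matrix is $\lambda_1$, and $v_1$ is a corresponding unit eigenvector. For unit vectors let $\operatorname{mis}(u,v)=\min_\pm\|u\pm v\|$. The alignment of Luo et al. is $1-\operatorname{mis}$. We write $\mathbb E[U;\mathcal E]$ for $\mathbb E[U\mathbf 1_{\mathcal E}]$.

### 3.2 SAM and Eigen-SAM

With $u_k=\nabla f_{\gamma_k}(x_k)/\|\nabla f_{\gamma_k}(x_k)\|$ and $s_k=\operatorname{sign}\langle u_k,\hat v_k\rangle$, the iteration is
$$\epsilon_k=u_k+\alpha s_k\big(\hat v_k-\langle\hat v_k,u_k\rangle u_k\big),\qquad x_{k+1}=x_k-\eta\nabla f_{\gamma_k}(x_k+\rho\epsilon_k).\tag{1}$$
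Every $p$ steps, starting at step zero, $\hat v_k$ is recomputed by $q\ge1$ power iterations on $\nabla^2f(x_k)$ from a uniformly random unit vector. SAM is the case $\alpha=0$, and Eigen-SAM is the case $\alpha>0$. Luo et al. use $\alpha=0.2$, $p=100$ and $q=5$.

If the mini-batch gradient vanishes, $u_k$ may be any unit vector in $\operatorname{span}\{\nabla r_i(x_k):i\in\gamma_k\}$. If $\langle u_k,\hat v_k\rangle=0$, then $s_k$ may be any number in $[-1,1]$. Our results hold for all such choices. In every case $\langle\epsilon_k,u_k\rangle=1$.

### 3.3 Choice of sharpness measure

We use problems on which all spectral measures of sharpness agree. Let $a_0,\dots,a_{n-1}$ be a basis of $\mathbb R^n$, and let $S:\mathbb R^m\to\mathbb R$ and $Q:\mathbb R^m\to SO(n)$ be smooth. The *twisted valley* with profile $S$ has parameters $x=(\theta,y)\in\mathbb R^m\times\mathbb R^n$ and residuals
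$$r_i(\theta,y)=e^{S(\theta)/2}\langle Q(\theta)a_i,y\rangle .\tag{2}$$
This is a linear head $y$ on trainable features, and $\Gamma=\{y=0\}$. Along $\Gamma$, the Gram matrix of the sample gradients is $e^{S(\theta)}$ times a fixed matrix. Hence every nonzero eigenvalue of the full Hessian and of each mini-batch Hessian is proportional to $e^{S(\theta)}$.

## 4 Slow dynamics reveal a torque in SAM

Section 4.1 gives the intuition, Section 4.2 states the limit theorem, and Section 4.3 relates the limit to alignment.

### 4.1 Heuristic derivation

Write $x=\pi(x)+\eta\rho w$ and $H_\gamma=\nabla^2f_\gamma(\pi(x))$. To leading order, one step of (1) is
$$w\leftarrow w-H_\gamma\epsilon,\qquad \pi(x)\leftarrow\pi(x)-\tfrac{\eta\rho^2}{2}P\,\nabla^3f_\gamma(\epsilon,\epsilon).$$
The first recursion is fast and determines the law of $\epsilon$. The second is the cubic term of Luo et al. It descends $\langle\epsilon,H_\gamma\epsilon\rangle$ with $\epsilon$ held fixed.

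This quantity can be lowered by shrinking the eigenvalues or by turning the eigenvectors away from $\epsilon$. Turning has no first-order effect when $\epsilon$ is an eigenvector. Otherwise it does, and the gain is never used up, because the fast recursion restores the law of $\epsilon$ in the turned frame.

### 4.2 Formal slow dynamics

**Definition 4.1 (Stationary law).** Let $a_0,\dots,a_{n-1}$ be linearly independent with span $N$. Put $H_\gamma=\frac1b\sum_{i\in\gamma}a_ia_i^\top$ and $H=\mathbb EH_\gamma$. A *stationary law* for these vectors is the law $\mu$ of a tuple $(w,\gamma,u,\hat v,s)$ with $w\in N$ that satisfies the following, where $\epsilon$ is given by (1).

- (S1) $\gamma$ is uniform and independent of $w$.
- (S2) $u$ is a unit vector in the range of $H_\gamma$, and $H_\gamma w=\|H_\gamma w\|u$. Also $|s|\le1$ and $s\langle u,\hat v\rangle=|\langle u,\hat v\rangle|$.
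- (S3) $\hat v$ has the law of $H^q\xi/\|H^q\xi\|$, with $\xi$ standard Gaussian on $N$.
- (S4) $w_+=w-H_\gamma\epsilon$ has the same law as $w$.

We do not assume that the stationary law is unique.

**Theorem 4.1 (Slow dynamics).** *Fix $b,\alpha,p,q$, a point $x_\star\in\Gamma$, and $R,T>0$. Stop (1) at the first index $k^*$ with $\|x_k-x_\star\|\ge R$ or $k\eta\rho^2\ge T$. Assign time $k\eta\rho^2$ to $x_k$ and interpolate linearly. Let $\eta,\rho\to0$ and $x_0\to x_\star$ along any sequence.*

*Along a subsequence, the stopped path in $C([0,T])$ and the time $\eta\rho^2k^*$ converge jointly in law to a pair $(X,\tau)$. Almost surely:*

1. *$X$ is a Lipschitz curve in $\Gamma$ starting at $x_\star$, and either $\tau=T$ or $\|X(\tau)-x_\star\|=R$.*
2. *For almost every $t<\tau$ there is a stationary law $\mu_t$ for the vectors $\nabla r_i(X(t))$ such that*
$$\dot X=-\tfrac12P_X\,\mathbb E_{\mu_t}\nabla^3f_\gamma(X)(\epsilon,\epsilon).\tag{3}$$

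*Moreover, for bounded $G$ that is continuous near $\Gamma$, the sum $\eta\rho^2\sum_{k<k^*}G(x_k,\gamma_k,u_k)$ converges jointly to $\int_0^\tau\mathbb E_{\mu_t}G(X(t),\gamma,u)\,dt$.*

The proof is in Appendix A.

### 4.3 Alignment and the torque

We first record how much alignment guarantees descent. Let $\bar\lambda=\mathbb E\lambda_1(\nabla^2f_\gamma)$. For $x\in\Gamma$, let $M(x)$ be the maximum of $\|P_x\nabla^3f_\gamma(x)(e,e')\|$ over batches $\gamma$ and unit normal vectors $e,e'$. For a stationary law put $\delta_\mu=\mathbb E_\mu\operatorname{mis}(u,v_1(H_\gamma))$.

**Proposition 4.2.** *Suppose that each $\lambda_1(\nabla^2f_\gamma(x))$ is simple. For SAM, the velocity (3) at $x$ is within $M\delta_\mu$ of $-\frac12\nabla_\Gamma\bar\lambda$. In particular, $\bar\lambda$ decreases whenever $2M\delta_\mu<\|\nabla_\Gamma\bar\lambda\|$.*

*Proof.* Let $v=\pm v_1(H_\gamma)$, with the sign that is closer to $u$. Then $\nabla\lambda_1(\nabla^2f_\gamma)=\nabla^3f_\gamma(v,v)$ (Magnus, 1985). The difference $\nabla^3f_\gamma(u,u)-\nabla^3f_\gamma(v,v)$ equals $\nabla^3f_\gamma(u-v,u+v)$, whose tangential part has norm at most $2M\|u-v\|$. ∎

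For a skew-symmetric matrix $\Omega$, define the *torque*
$$\mathcal T_\mu(\Omega)=\mathbb E_\mu\langle\Omega\epsilon,H_\gamma\epsilon\rangle .$$
It vanishes if $\epsilon$ is almost surely an eigenvector of $H_\gamma$.

**Proposition 4.3.** *On the twisted valley (2), put $\Omega_j=Q^\top\partial_jQ$. Equation (3) becomes*
$$\dot\theta_j=e^{S}\Big(-\tfrac12\,\partial_jS\;\mathbb E_\mu\langle\epsilon,H_\gamma\epsilon\rangle+\mathcal T_\mu(\Omega_j)\Big),\tag{4}$$
*where $\mu=\mu_t$ is a stationary law for the fixed vectors $a_i$.*

*Proof.* The map $(w,u,\hat v)\mapsto(e^SQw,Qu,Q\hat v)$ is a bijection from the stationary laws for the $a_i$ to those at $(\theta,0)$. The normal Hessian is $e^SQH_\gamma Q^\top$. Its derivative in $\theta_j$ is $e^SQ(\partial_jS\,H_\gamma+\Omega_jH_\gamma-H_\gamma\Omega_j)Q^\top$. Finally, $\langle\epsilon,(\Omega_jH_\gamma-H_\gamma\Omega_j)\epsilon\rangle=-2\langle\Omega_j\epsilon,H_\gamma\epsilon\rangle$. ∎

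The first term of (4) flattens. The second does not involve $\nabla S$. To reverse the drift, we need vectors $a_i$ whose torque has the same sign under every stationary law.

## 5 Misalignment reverses the implicit bias

### 5.1 One sharp sample locks the perturbations

Let $e_0\in\mathbb R^n$ be a unit vector. Let $\phi_1,\dots,\phi_{n-1}$ be a basis of $e_0^\perp$ with all $\langle\phi_i,\phi_j\rangle\ge0$, and let $\beta_1,\dots,\beta_{n-1}>0$. For small $h>0$, set
$$a_0=e_0,\qquad a_i=h(\phi_i+h\beta_ie_0)\quad(i\ge1).\tag{5}$$
For a batch with $0\notin\gamma$, define
$$\Phi_\gamma=\sum_{i\in\gamma}\phi_i\phi_i^\top,\qquad z_\gamma=\sum_{i\in\gamma}\beta_i\phi_i,\qquad \hat z_\gamma=z_\gamma/\|z_\gamma\|.$$

Batches containing sample $0$ make $w$ jump back and forth along $e_0$. Each jump shifts the other residuals by a multiple of $\beta$. This suggests that a batch without sample $0$ has its gradient along $\pm z_\gamma$, which need not be an eigenvector of $\Phi_\gamma$.

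The fast recursion is discontinuous, however. The oscillation might die out, or the residuals might linger near zero, where their direction is uncontrolled. The next theorem excludes both possibilities.

**Theorem 5.1 (Locking).** *Let $2\le b\le n-1$, $0\le\alpha<\frac12$ and $q\ge3$. For small $h$, every stationary law for (5) satisfies*
$$\mathbb E[\operatorname{mis}(u,e_0)^2;\,0\in\gamma]+\mathbb E[\operatorname{mis}(u,\hat z_\gamma)^2;\,0\notin\gamma]\le Ch .$$
*Moreover $\mathbb E\langle\epsilon,H_\gamma\epsilon\rangle=\frac1n+O(h)$, and for every skew-symmetric $\Omega$ with $\Omega e_0=0$,*
$$|\mathcal T_\mu(\Omega)-h^2\mathcal T^*(\Omega)|\le Ch^{5/2}\|\Omega\|,\qquad \mathcal T^*(\Omega):=\tfrac1b\,\mathbb E[\langle\Omega\hat z_\gamma,\Phi_\gamma\hat z_\gamma\rangle;\,0\notin\gamma].$$
*The constants depend only on $n,\alpha,q$, the $\phi_i$, and positive upper and lower bounds on the $\beta_i$.*

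The proof is in Appendix B. The formula for $\mathcal T^*$ explains the two exceptional batch sizes. At $b=1$ the vector $z_\gamma$ is an eigenvector of $\Phi_\gamma$, and at $b=n$ no batch omits sample $0$.

### 5.2 Failure of sharpness reduction

**Theorem 5.2 (Reversal).** *Let $n\ge3$, $\delta\in(0,1)$, $\alpha\in(0,\frac12)$ and $q\ge3$. There is a real-analytic twisted valley in $\mathbb R^{1+n}$, with profile $S(\theta)=\theta$, on which the following hold for SAM at every batch size $2\le b\le n-1$ and for Eigen-SAM at every batch size $1\le b\le n-1$.*

1. *The slow dynamics satisfy $\dot\theta\ge e^\theta$. Fix any $L>1$, and let $\eta,\rho\to0$ and $x_0\to0$. With probability tending to one, within $\eta^{-1}\rho^{-2}$ steps the algorithm multiplies by at least $L$ each of the $n$ leading eigenvalues of the full Hessian and each of the $b$ leading eigenvalues of every mini-batch Hessian.*
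2. *With probability tending to one, the alignment of $u_k$ with $v_1(\nabla^2f_{\gamma_k}(x_k))$, averaged over that run, is at least $1-\delta$.*

*On the same problem, SAM with $b=1$ flattens: $\dot\theta=-\frac12e^\theta\operatorname{tr}H$.*

The proof is in Appendix C. The theorem does not contradict Corollary 4.1.1 of Luo et al., which assumes alignment $1-O(\rho)$. It shows that no fixed level of average alignment below one guarantees flattening for all losses. It also shows that, at batch size one, the Eigen-SAM correction can turn a flattening algorithm into a sharpening one.

The construction matches the sufficient condition of Proposition 4.2.

**Corollary 5.2.1.** *For SAM with $2\le b\le n-1$ and any $\delta$, the valley in Theorem 5.2 can be chosen so that $M\delta_\mu\le C_n\|\nabla_\Gamma\bar\lambda\|$ at every point of $\Gamma$ and for every stationary law. The constant $C_n$ depends only on $n$.*

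### 5.3 The spectrum does not constrain the drift

**Theorem 5.3 (Universality).** *Let $n\ge3m+1$, $2\le b\le n-1$, $0\le\alpha<\frac12$ and $q\ge3$. Let $S:\mathbb R^m\to\mathbb R$ and $F:\mathbb R^m\to\mathbb R^m$ be arbitrary smooth maps. For every ball $\mathcal B\subset\mathbb R^m$ and every $\delta>0$, there is a twisted valley with profile $S$ on which every velocity (4) satisfies*
$$\|\dot\theta-F(\theta)\|\le\delta\qquad(\theta\in\mathcal B).$$

The proof is in Appendix D. By Theorem 4.1 and Grönwall's inequality, the iterates can therefore be made to track any bounded solution of $\dot\theta=F(\theta)$ over a given time interval, to any accuracy.

For example, SAM can follow gradient ascent on any prescribed sharpness profile. With $S=0$ and ten samples, it can track a Lorenz trajectory along which the Gram matrix of the sample gradients is exactly constant.

## 6 Conclusion

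Misalignment couples SAM to the rotation of the Hessian eigenvectors, and this coupling can overwhelm the pull toward flat minima. At every batch size strictly between one and $n$, an arbitrarily small misalignment is enough for SAM to increase the whole nonzero spectrum. Eigen-SAM with its published hyperparameters keeps this effect and extends it to batch size one. A general flattening guarantee for these methods must therefore control the rotation of the eigenvectors as well as the alignment.

## References

Artstein, Z. and Vigodner, A. (1996). Singularly perturbed ordinary differential equations with dynamic limits. *Proc. Roy. Soc. Edinburgh A*, 126.

Bartlett, P. L., Long, P. M., and Bousquet, O. (2023). The dynamics of sharpness-aware minimization: Bouncing across ravines and drifting towards wide minima. *JMLR*, 24(316).

Compagnoni, E. M., Biggio, L., Orvieto, A., Proske, F. N., Kersting, H., and Lucchi, A. (2023). An SDE for modeling SAM: Theory and insights. *ICML*.

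Damian, A., Ma, T., and Lee, J. D. (2021). Label noise SGD provably prefers flat global minimizers. arXiv:2106.06530.

Deng, J. and Pang, J. (2026). On the implicit flatness bias of sharpness-aware minimization: A linear stability analysis with quantitative hyperparameter bounds. arXiv:2608.03197.

Duan, H., Chen, Y., and Guan, L. (2026). X-SAM: Boosting sharpness-aware minimization with dominant-eigenvector gradient correction. arXiv:2601.10251.

Foret, P., Kleiner, A., Mobahi, H., and Neyshabur, B. (2021). Sharpness-aware minimization for efficiently improving generalization. *ICLR*.

Kurtz, T. G. (1992). Averaging for martingale problems and stochastic approximation. In *Applied Stochastic Analysis*. Springer.

Li, Z., Wang, T., and Arora, S. (2022). What happens after SGD reaches zero loss? A mathematical framework. *ICLR*. arXiv:2110.06914.

Luo, H., Truong, T., Pham, T., Harandi, M., Phung, D., and Le, T. (2024). Explicit eigenvalue regularization improves sharpness-aware minimization. *NeurIPS*. arXiv:2501.12666.

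Luo, H., Harandi, M., Phung, D., and Le, T. (2025). Unveiling m-sharpness through the structure of stochastic gradient noise. *NeurIPS*. arXiv:2509.18001.

Magnus, J. R. (1985). On differentiating eigenvalues and eigenvectors. *Econometric Theory*, 1(2).

Wen, K., Ma, T., and Li, Z. (2022). How does sharpness-aware minimization minimize sharpness? arXiv:2211.05729.

Xu, Y., Beneventano, P., Chuang, I., and Ziyin, L. (2026). Does SGD seek flatness or sharpness? An exactly solvable model. arXiv:2602.05065.

# Appendix

## A Proof of Theorem 4.1

We also stop when $\operatorname{dist}(x_k,\Gamma)$ reaches a small constant $d_0$, and show below that this happens with vanishing probability. All constants are uniform on the resulting compact tubular neighborhood. Write
$$\bar x_k=\pi(x_k),\quad y_k=x_k-\bar x_k,\quad w_k=\frac{y_k}{\eta\rho},\quad \ell_k=\|y_k\|+\rho,\quad H_k=\nabla^2f_{\gamma_k}(\bar x_k).$$

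**One step.** Since $\nabla f_\gamma=0$ on $\Gamma$, Taylor's formula gives
$$x_{k+1}-x_k=-\eta H_k(y_k+\rho\epsilon_k)-\tfrac\eta2\nabla^3f_{\gamma_k}(\bar x_k)(y_k+\rho\epsilon_k,\,y_k+\rho\epsilon_k)+O(\eta\ell_k^3).$$
We have $D\pi(x_k)=P_{\bar x_k}+O(\|y_k\|)$ and $P_{\bar x_k}H_k=0$. Therefore
$$\bar x_{k+1}-\bar x_k=-\tfrac{\eta\rho^2}2P_{\bar x_k}\nabla^3f_{\gamma_k}(\bar x_k)(\epsilon_k,\epsilon_k)+O\big(\eta\|y_k\|\ell_k+\eta\rho^2(\eta+\rho)\big),\tag{A.1}$$
$$w_{k+1}=w_k-H_k\epsilon_k+O(\eta\|w_k\|+\rho).\tag{A.2}$$

The gradient $g_k=\nabla f_{\gamma_k}(x_k)$ equals $H_ky_k+O(\|y_k\|^2)$ and satisfies $\langle\epsilon_k,g_k\rangle=\|g_k\|$. Hence $\langle\epsilon_k,H_ky_k\rangle\ge\|H_ky_k\|-C\|y_k\|^2$. Using $\|y_{k+1}\|\le\|x_{k+1}-\bar x_k\|$, we get
$$\|y_{k+1}\|^2\le\|y_k\|^2-2\eta\big(\langle y_k,H_ky_k\rangle+\rho\|H_ky_k\|\big)+C\eta\|y_k\|\ell_k^2+C\eta^2\ell_k^2 .$$
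Let $\mathbb E_k$ condition on the past before $\gamma_k$ is drawn. The matrix $\mathbb E_kH_k$ is uniformly positive definite on the normal space. So for small $d_0,\eta,\rho$,
$$\mathbb E_k\|y_{k+1}\|^2\le\|y_k\|^2-c\eta\|y_k\|\ell_k+C\eta^2\rho^2.\tag{A.3}$$

**Tightness.** Summing (A.3) over $O(\eta^{-1}\rho^{-2})$ steps gives
$$\mathbb E\sum_{k<k^*}\eta\|y_k\|\ell_k\le C(\|y_0\|^2+\eta)\to0 .$$
The maximal inequality for nonnegative supermartingales, applied to (A.3), gives $\max_{k\le k^*}\|y_k\|\to0$ in probability. Thus the extra stopping is immaterial, and the errors in (A.1) sum to $o(1)$ in probability. The paths are therefore tight, and their limits satisfy assertion 1.

Dividing (A.3) by $\eta^2\rho^2$ gives $\mathbb E_k\|w_{k+1}\|^2\le\|w_k\|^2-c\|w_k\|+C$. For $K\ge1$ let $U_k=(\|w_k\|^2+K^2)^{1/2}$. By concavity of the square root,
$$\mathbb E_kU_{k+1}\le U_k-c\mathbf 1\{\|w_k\|\ge K\}+C/K .$$
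Since $\eta\rho^2U_0\to0$, summation yields
$$\limsup\ \eta\rho^2\,\mathbb E\,\#\{k<k^*:\|w_k\|\ge K\}\le C/K.\tag{A.4}$$

Put $t_k=k\eta\rho^2$. By (A.4), the random measures $\Lambda=\eta\rho^2\sum_{k<k^*}\delta_{(t_k,w_k,\gamma_k,u_k,\hat v_k,s_k)}$ are tight. Pass to a subsequence along which they converge jointly with the path and the stopping time. The time marginal of the limit is Lebesgue measure on $[0,\tau]$, so the limit disintegrates as $dt\,\mu_t$.

**Identification.** Take test functions $\psi\in C^1([0,T])$ and $\Psi\in C_c^1(\mathbb R^d)$ from countable dense families.

For (S1), fix a batch $\gamma$. The terms $\psi(t_k)\Psi(w_k)\big(\mathbf 1\{\gamma_k=\gamma\}-\binom nb^{-1}\big)$ are bounded martingale differences. Their sum, multiplied by $\eta\rho^2$, has variance $O(\eta\rho^2)$.

For (S2), the expansion of $g_k$ gives $\big\|H_kw_k-\|H_kw_k\|u_k\big\|\le C\|y_k\|\|w_k\|$. This is negligible by (A.4). The remaining conditions are closed, because the span of any subfamily of the $\nabla r_i$ depends continuously on $x$.

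For (S3), the conditional law of a refreshed $\hat v_k$ is that of $(\nabla^2f(x_k))^q\xi$ after normalization, with $\xi$ Gaussian in $\mathbb R^d$. This law is weakly continuous in $x_k$ near $\Gamma$, and on $\Gamma$ it is the law in (S3). Apply the martingale argument to blocks of $p$ steps.

For (S4), summation by parts gives
$$\eta\rho^2\sum_{k<k^*}\psi(t_k)\big(\Psi(w_{k+1})-\Psi(w_k)\big)=O(\eta\rho^2).$$
By (A.2) and (A.4), we may replace $w_{k+1}$ by $w_k-H_k\epsilon_k$ at a cost of $o(1)$.

Hence, almost surely, $\mu_t$ is stationary for almost every $t<\tau$. The main term of (A.1) is a bounded continuous function of $(\bar x_k,\gamma_k,u_k,\hat v_k,s_k)$, so summing (A.1) gives (3). The statement about $G$ follows from the same convergence of $\Lambda$. ∎

## B Proof of Theorem 5.1

Replace $(H_\gamma,w)$ by $(bH_\gamma,bw)$, so that $H_\gamma=\sum_{i\in\gamma}a_ia_i^\top$. Call a batch *heavy* if it contains $0$ and *light* otherwise. Both types have probability at least $1/n$. We write $\mathbb E_{\rm hv}$ and $\mathbb E_{\rm lt}$ for the conditional expectations.

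In this appendix, a subscript $0$ on a vector other than $a_0,e_0$ denotes its $e_0$-coordinate. A superscript $\perp$ denotes the component orthogonal to $e_0$. A subscript $+$ denotes evaluation at $w_+$. Put $\tilde\phi_i=\phi_i+h\beta_ie_0$.

**Step 1: the eigenvector estimate.** The matrix $\sum_ia_ia_i^\top$ has top eigenvalue $\lambda_1=1+O(h^2)$, and its other eigenvalues are $O(h^2)$. Its top eigenvector $v$, with $v_0>0$, satisfies $\lambda_1v^\perp=h^2\sum_{i\ge1}\phi_i\langle\tilde\phi_i,v\rangle$. Hence
$$v=e_0+h^3\sum_{i\ge1}\beta_i\phi_i+O(h^5).\tag{B.1}$$
By (S3), $\operatorname{mis}(\hat v,v)\le\min\{2,\,Ch^{2q}\|\xi\|/|\langle\xi,v\rangle|\}$. Also $\mathbb P(|\langle\xi,v\rangle|\le t\|\xi\|)\le Ct$. The mean of $\operatorname{mis}(\hat v,v)$ is therefore $O(h^{2q}\log(1/h))$. With $q\ge3$ and $\Delta=\operatorname{mis}(\hat v,e_0)$, this gives
$$\mathbb E\operatorname{mis}(\hat v,v)\le Ch^5,\qquad\mathbb E\Delta\le Ch^3,\qquad\mathbb E\Delta^2\le Ch^5.\tag{B.2}$$

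**Step 2: one step of the recursion.** Define
$$W=\frac{w_0}{h^3},\qquad\zeta_i=\frac{\langle\tilde\phi_i,w\rangle}{h}\ \ (i\ge1),\qquad g_\gamma=\sum_{i\in\gamma\setminus\{0\}}\zeta_i\tilde\phi_i,\qquad\kappa=\langle e_0,H_\gamma\epsilon\rangle .$$
Direct substitution gives
$$H_\gamma w=h^3(\mathbf 1_{0\in\gamma}We_0+g_\gamma),\qquad\|(H_\gamma\epsilon)^\perp\|\le Ch^2,\qquad\zeta_+=\zeta-\kappa\beta+O(h).\tag{B.3}$$

Changing the signs of both $\hat v$ and $s$ leaves $\epsilon$ unchanged. We may therefore write
$$\epsilon=(1-t\chi)u+t\hat v,\qquad t\in[0,\alpha],\qquad\chi=\langle u,\hat v\rangle\ge0 .$$
Let $e\in\{\pm e_0\}$ satisfy $\|\hat v-e\|=\Delta$.

For a light batch, $u$ lies in the span of the $\tilde\phi_i$. So $|u_0|\le Ch$ and $\chi\le Ch+\Delta$, and hence
$$\epsilon^\perp=u+O(h+\Delta),\qquad\kappa/h^3=\langle z_\gamma,u\rangle+O(h+\Delta).\tag{B.4}$$

For a heavy batch, $H_\gamma e=e\pm h^3\sum_{i\in\gamma\setminus\{0\}}\beta_i\tilde\phi_i$. This vector has norm at most $1+Ch^4$ and lies within $\Delta+Ch^3$ of $\hat v$. The component of $\epsilon$ along $\hat v$ is $\chi+t(1-\chi^2)$, which lies between $\chi$ and $1-(1-2\alpha)(1-\chi)$. The component of $\epsilon$ orthogonal to $\hat v$ has norm at most $\sqrt{2(1-\chi)}$. Since $|\kappa|=|\langle H_\gamma e,\epsilon\rangle|$,
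$$\chi-C(\Delta+h^3)\le|\kappa|\le1+Ch^4-(1-2\alpha)(1-\chi)+(\Delta+Ch^3)\sqrt{2(1-\chi)} .$$
Apply Young's inequality to the last term, using $\alpha<\frac12$. Also $\chi\ge|u_0|-\Delta$ and $1-|u_0|\le2(1-\chi)+\Delta^2$. For heavy batches we obtain
$$|u_0|-C(h^3+\Delta)\le|\kappa|\le1-c(1-|u_0|)+C(h^4+\Delta^2).\tag{B.5}$$

**Step 3: a Lyapunov function.** Let $V(w)=\|w\|^2-|w_0|$. Since $\langle w,H_\gamma\epsilon\rangle=\|H_\gamma w\|$,
$$V_+-V=-2\|H_\gamma w\|+\kappa^2+|w_0|-|w_0-\kappa|+O(h^4).$$
This difference is bounded above, and $V$ is bounded below. By (S4), $\min(V_+,K)-\min(V,K)$ has mean zero. Its positive and negative parts increase to those of $V_+-V$ as $K\to\infty$. Hence $V_+-V$ is integrable with mean zero. In particular $\mathbb E\|H_\gamma w\|<\infty$, and (S1) gives $\mathbb E\|w\|<\infty$.

For a heavy batch, $\|H_\gamma w\|\ge|w_0|-Ch^4\|\zeta\|$ and $|w_0-\kappa|\ge|\kappa|-|w_0|$. By (B.5), $|\kappa|$ exceeds $1$ by at most $C(h^4+\Delta^2)$. Thus
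$$V_+-V\le-|\kappa|\,\big|1-|\kappa|\big|+Ch^4(1+\|\zeta\|)+C\Delta^2 .$$
For a light batch, (B.3) and (B.4) give
$$V_+-V\le h^3\Big(-2\Big\|\sum_{i\in\gamma}\zeta_i\phi_i\Big\|+|W|-|W-\langle z_\gamma,u\rangle|+C(h+\Delta)\Big).$$

Let $\mathcal N(\zeta)$ be the average of $\|\sum_{i\in\gamma}\zeta_i\phi_i\|$ over light batches. It is a norm on $\mathbb R^{n-1}$ that does not depend on $h$, and $\mathcal N(\beta)=\mathbb E_{\rm lt}\|z_\gamma\|$. Put
$$J=\mathbb E_{\rm lt}\big[|W|-|W-\langle z_\gamma,u\rangle|\big]\le C .$$
Taking expectations and using (S1) and (B.2),
$$ch^{-3}\,\mathbb E_{\rm hv}\big[|\kappa|\,\big|1-|\kappa|\big|\big]+2\,\mathbb E\mathcal N(\zeta)\le J+Ch(1+\mathbb E\|\zeta\|).$$
For small $h$ this yields
$$\mathbb E\|\zeta\|\le C,\qquad\mathbb E_{\rm hv}\big[|\kappa|\,\big|1-|\kappa|\big|\big]\le Ch^3,\qquad2\,\mathbb E\mathcal N(\zeta)\le J+Ch.\tag{B.6}$$

Fix any constant $c_0>0$. By (B.5), a heavy batch with $|u_0|\ge c_0h$ has $|\kappa|\ge c_0h/2$ unless $\Delta\ge ch$. By (B.2), the latter event has probability $O(h^2)$. Therefore (B.6) gives
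$$\mathbb E_{\rm hv}\big[\big|1-|\kappa|\big|;\ |u_0|\ge c_0h\big]\le Ch^2.\tag{B.7}$$

**Step 4: a matching lower bound.** A light step changes $\mathcal N(\zeta)$ by $O(h)$. So (S1) and (S4) give $\mathbb E_{\rm hv}\mathcal N(\zeta_+)=\mathbb E\mathcal N(\zeta)+O(h)$. For a heavy step, (B.3) and the triangle inequality give $\mathcal N(\zeta)+\mathcal N(\zeta_+)\ge|\kappa|\mathcal N(\beta)-Ch$. Combining these with (B.6),
$$\mathcal N(\beta)\,\mathbb E_{\rm hv}|\kappa|\le J+Ch.\tag{B.8}$$

Choose a constant $K_0$ such that $|\langle e_0,g_\gamma\rangle|\le\frac12K_0h\|\zeta\|$ for all batches. Define the event
$$\mathcal O=\{|W|\le K_0h\|\zeta\|\},$$
which depends only on $w$. On $\mathcal O^c$, every heavy batch has
$$|u_0|\ge\frac{|W|/2}{|W|+C\|\zeta\|}\ge ch .$$
By (B.7), it follows that $\mathbb E_{\rm hv}|\kappa|\ge\mathbb P(\mathcal O^c)+\mathbb E_{\rm hv}[|\kappa|;\mathcal O]-Ch^2$.

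Next we bound $J$. On $\mathcal O$ its integrand is at most $2|W|-|\langle z_\gamma,u\rangle|$, and $\mathbb E[|W|;\mathcal O]\le Ch$ by (B.6). On $\mathcal O^c$ its integrand is at most $\min\{|W|,\sigma\langle z_\gamma,u\rangle\}$, where $\sigma=\operatorname{sign}W$. By (S1), $\mathcal N(\beta)\mathbb P(\mathcal O^c)=\mathbb E_{\rm lt}[\|z_\gamma\|;\mathcal O^c]$. Substituting into (B.8),
$$\mathbb E_{\rm lt}\big[\|z_\gamma\|-\min\{|W|,\sigma\langle z_\gamma,u\rangle\};\mathcal O^c\big]+\mathbb E_{\rm lt}\big[|\langle z_\gamma,u\rangle|;\mathcal O\big]+\mathcal N(\beta)\,\mathbb E_{\rm hv}[|\kappa|;\mathcal O]\le Ch.\tag{B.9}$$
All three integrands are nonnegative.

**Step 5: the oscillation does not die out.** We show that $\mathbb P(\mathcal O)\le Ch$ by splitting $\mathcal O$ into three events.

*(a) All $\zeta_i$ are positive, or all are negative.* For a light batch, the assumption $\langle\phi_i,\phi_j\rangle\ge0$ gives
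$$|\langle z_\gamma,g_\gamma\rangle|=\sum_{i,j\in\gamma}\beta_i|\zeta_j|\langle\phi_i,\phi_j\rangle\ge c\sum_{j\in\gamma}|\zeta_j|\ge c\|g_\gamma\|>0 .$$
So $|\langle z_\gamma,u\rangle|\ge c$. By the second term of (B.9), this event has probability $O(h)$.

*(b) $\zeta\neq0$, and (a) fails.* The maximum of the numbers $\beta_i\zeta_i$ is nonnegative and their minimum is nonpositive. Hence $|\beta_i\zeta_i-\beta_j\zeta_j|\ge c\|\zeta\|$ for some $i\ne j$.

Since $2\le b\le n-1$, there are two heavy batches that differ only by exchanging $i$ and $j$. The $e_0$-coordinates of their vectors $We_0+g_\gamma$ differ by at least $ch\|\zeta\|$. On $\mathcal O$, both vectors have norm at most $C\|\zeta\|$. So one of the two batches has $|u_0|\ge c_0h$, for a constant $c_0>0$.

By (S1), (B.7) and (B.9), the probability of this event is at most
$$C\,\mathbb P_{\rm hv}(\mathcal O,\ |u_0|\ge c_0h)\le C\,\mathbb E_{\rm hv}[|\kappa|;\mathcal O]+Ch^2\le Ch .$$

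*(c) $\zeta=0$.* On $\mathcal O$ this forces $w=0$. Let $c_1=\frac12\min_\gamma\|z_\gamma\|$. The first term of (B.9) gives $\mathbb P(\mathcal O^c,|W|\le c_1)\le Ch$. Together with (a) and (b),
$$\mathbb P(w\ne0,\ |W|\le c_1)\le Ch .$$

From $w=0$, a light step produces $w_+=-H_\gamma\epsilon$. This vector is nonzero, because $u$ lies in the range of $H_\gamma$ and $\langle u,\epsilon\rangle=1$. Also $|W_+|=|\kappa|/h^3$, and (B.4) and (B.9) give $\mathbb E_{\rm lt}[|W_+|;w=0]\le Ch$. By Markov's inequality and (S4),
$$\tfrac1n\,\mathbb P(w=0)-Ch\le\mathbb P(w_+\ne0,\ |W_+|\le c_1)\le Ch .$$
This proves $\mathbb P(\mathcal O)\le Ch$.

**Step 6: conclusion.** We have $\|z_\gamma\|-\sigma\langle z_\gamma,u\rangle=\frac12\|z_\gamma\|\,\|\sigma u-\hat z_\gamma\|^2$. So (B.9) and Step 5 give $\mathbb E_{\rm lt}\operatorname{mis}(u,\hat z_\gamma)^2\le Ch$.

Likewise, (B.7) and Step 5 give $\mathbb E_{\rm hv}\big|1-|\kappa|\big|\le Ch$. By (B.5),
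$$\mathbb E_{\rm hv}\operatorname{mis}(u,e_0)^2=2\,\mathbb E_{\rm hv}(1-|u_0|)\le Ch .$$
Since $\langle\epsilon,H_\gamma\epsilon\rangle=\mathbf 1_{0\in\gamma}\kappa^2+O(h^2)$, its mean is $b/n+O(h)$.

Finally, if $\Omega$ is skew-symmetric and $\Omega e_0=0$, then
$$\langle\Omega\epsilon,H_\gamma\epsilon\rangle=h^2\sum_{i\in\gamma\setminus\{0\}}\langle\Omega\epsilon^\perp,\phi_i\rangle\langle\phi_i,\epsilon^\perp\rangle+O(h^3\|\Omega\|).$$
For heavy batches $\|\epsilon^\perp\|\le\|u^\perp\|+\Delta$, so they contribute $O(h^3\|\Omega\|)$ in expectation. For light batches, (B.4) shows that $\epsilon^\perp$ is within mean distance $O(\sqrt h)$ of $\pm\hat z_\gamma$. Dividing by $b$ restores the original normalization and completes the proof. ∎

## C Proofs of Theorem 5.2 and Corollary 5.2.1

**The construction.** In (5), choose $\langle\phi_i,\phi_j\rangle=1+\mathbf 1_{i=j}$ and $\beta=(1+\nu,1,\dots,1)$, where $\nu\in(0,1]$. Define a skew-symmetric $\Omega$ by $\Omega e_0=0$ and
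$$\langle\Omega\phi_1,\phi_2\rangle=1=-\langle\Omega\phi_2,\phi_1\rangle,$$
with $\langle\Omega\phi_i,\phi_j\rangle=0$ for all other pairs. Take $S(\theta)=\theta$ and $Q(\theta)=e^{\omega\theta\Omega}$. By (4),
$$\dot\theta=e^\theta\big(\omega\,\mathcal T_\mu(\Omega)-\tfrac12\mathbb E_\mu\langle\epsilon,H_\gamma\epsilon\rangle\big).\tag{C.1}$$
For small $h$ the subtracted term is at most $1$. It therefore suffices to arrange $\omega\,\mathcal T_\mu(\Omega)\ge2$. The constants below do not depend on $\nu$.

**Batch sizes $2\le b\le n-1$.** For a light batch put $B_\gamma=\sum_{i\in\gamma}\beta_i$. Then $\Phi_\gamma z_\gamma=z_\gamma+B_\gamma\sum_{j\in\gamma}\phi_j$, and so
$$\langle\Omega z_\gamma,\Phi_\gamma z_\gamma\rangle=B_\gamma\sum_{i,j\in\gamma}\beta_i\langle\Omega\phi_i,\phi_j\rangle=\nu B_\gamma\,\mathbf 1\{1,2\in\gamma\}.$$
Some light batch contains both $1$ and $2$. Hence
$$\mathcal T^*(\Omega)\ge c\nu.\tag{C.2}$$
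Take $h=c_*\nu^2$ with $c_*$ a sufficiently small constant. Theorem 5.1 gives $\mathcal T_\mu(\Omega)\ge c\nu h^2$ for every stationary law, for both algorithms.

The top eigenvector of $\Phi_\gamma$ is proportional to $\sum_{i\in\gamma}\phi_i$. Its eigenvalue is $b+1$, and the next eigenvalue is $1$. This eigenvector is within $O(\nu)$ of $\pm\hat z_\gamma$ and within $O(h)$ of $\pm v_1(H_\gamma)$. For heavy batches, $v_1(H_\gamma)$ is within $O(h)$ of $\pm e_0$. All these top eigenvalues are simple. Theorem 5.1 therefore gives
$$\delta_\mu\le C(\nu+\sqrt h)\le C\nu.\tag{C.3}$$

**Batch size one.** For $\gamma=\{i\}$, (S2) forces $u=\pm\hat a_i$, where $\hat a_i=a_i/\|a_i\|$. Thus $\delta_\mu=0$ and $H_\gamma\epsilon=\|a_i\|^2u$. It follows that
$$\langle\epsilon,H_\gamma\epsilon\rangle=\|a_i\|^2,\qquad\langle\Omega\epsilon,H_\gamma\epsilon\rangle=\alpha s\|a_i\|^2\langle\Omega\hat v,u\rangle .$$
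For SAM the torque is zero, and (C.1) reduces to $\dot\theta=-\frac12e^\theta\operatorname{tr}H$.

For Eigen-SAM, sample $0$ contributes no torque, since $\Omega e_0=0$. For $i\ge1$, we use (B.1) and (B.2), whose proofs also apply when $b=1$. By (B.1), $\langle\hat a_i,v\rangle\ge ch$. So, outside an event of probability $O(h^4)$,
$$s\langle\Omega\hat v,u\rangle=\langle\Omega v,\hat a_i\rangle+O(\operatorname{mis}(\hat v,v)).$$
Using $\|a_i\|=\sqrt2\,h\,(1+O(h^2))$ and (B.1),
$$\mathcal T_\mu(\Omega)=\frac{\sqrt2\,\alpha h^5}{n}\Big(\sum_{i,j\ge1}\beta_j\langle\Omega\phi_j,\phi_i\rangle+O(h)\Big)=\frac{\sqrt2\,\alpha h^5}{n}\big(\nu+O(h)\big).$$
After decreasing $c_*$ if necessary, this is at least $c\alpha\nu h^5$.

**Completion of Theorem 5.2.** Choose $\nu$ so that (C.3) gives $\delta_\mu\le\delta/2$. Then choose $\omega$ so that $\omega\,\mathcal T_\mu(\Omega)\ge2$ in all of the finitely many cases in the theorem. By (C.1), $\dot\theta\ge e^\theta$.

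Apply Theorem 4.1 with $x_\star=0$, $T=1$ and $R=\log(2L)$. Every limit path satisfies $e^{-\theta(\tau)}\le1-\tau$. Hence $\tau<1$ and $\theta(\tau)=R$. At $(R,0)$, each nonzero eigenvalue of the full and mini-batch Hessians is $2L$ times its value at the origin. Continuity of eigenvalues gives assertion 1.

Assertion 2 follows from the last statement of Theorem 4.1 with $G=\operatorname{mis}(u,v_1(\nabla^2f_\gamma(x)))$. This function is continuous near $\Gamma$ because the top eigenvalues are simple, and $\tau>0$ because $X$ is Lipschitz. Every sequence of parameters has a subsequence to which this argument applies, so the probabilities tend to one along every sequence. ∎

**Proof of Corollary 5.2.1.** For SAM with $2\le b\le n-1$, it suffices to take $\omega=C/(\nu h^2)$, and all constants depend only on $n$. Since $\Omega e_0=0$, we have $\|\Omega H_\gamma\|\le Ch^2$. The derivative computed in Proposition 4.3 then gives $M\le Ce^\theta/\nu$. By (C.3), $M\delta_\mu\le Ce^\theta$. On the other hand, $\|\nabla_\Gamma\bar\lambda\|=e^\theta\,\mathbb E\lambda_1(H_\gamma)\ge e^\theta/n$. ∎

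## D Proof of Theorem 5.3

Use the vectors of Appendix C with $\nu=1$, and let $h$ be a free small parameter. By (C.2), $\mathcal T^*$ is a nonzero linear functional on $\mathfrak{so}(e_0^\perp)$. For a uniformly random orthonormal basis of $e_0^\perp$, it is almost surely nonzero on the rotation generator of every coordinate plane. Since $n-1\ge3m$, there are mutually orthogonal three-dimensional subspaces $E_1,\dots,E_m\subset e_0^\perp$ such that $\mathcal T^*$ is nonzero on each $\mathfrak{so}(E_j)$.

Identify $\mathfrak{so}(E_j)$ with $(\mathbb R^3,\times)$. Choose a positively oriented orthonormal basis $I_j,J_j,K_j$ such that
$$\mathcal T^*(I_j)=\mathcal T^*(J_j)=0,\qquad \tau_j:=\mathcal T^*(K_j)\ne0 .$$
Then $e^{-\vartheta J_j}I_je^{\vartheta J_j}=\cos\vartheta\,I_j+\sin\vartheta\,K_j$. We use the Euler-angle parametrization of each block.

Put $G=e^{-S}F+\nabla S/(2n)$. Choose $L$ so large that $|G_j|\le L|\tau_j|/2$ on $\mathcal B$ for all $j$. Choose smooth functions $\vartheta_j:\mathbb R^m\to\mathbb R$ with $\sin\vartheta_j=G_j/(L\tau_j)$ on $\mathcal B$. None of these choices depends on $h$. Define
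$$Q(\theta)=\prod_{j=1}^m e^{Lh^{-2}\theta_jI_j}\,e^{\vartheta_j(\theta)J_j}.$$
Different blocks commute, so
$$\Omega_l=Q^\top\partial_lQ=Lh^{-2}\big(\cos\vartheta_l\,I_l+\sin\vartheta_l\,K_l\big)+\sum_j\partial_l\vartheta_j\,J_j .$$
On $\mathcal B$ we thus have $\Omega_le_0=0$, $\|\Omega_l\|=O(h^{-2})$ and $h^2\mathcal T^*(\Omega_l)=G_l$. Theorem 5.1 and (4) give, uniformly over $\theta\in\mathcal B$ and over stationary laws,
$$\dot\theta_l=e^S\Big(-\frac{\partial_lS}{2n}+G_l+O(\sqrt h)\Big)=F_l+O(\sqrt h).$$
Taking $h$ small completes the proof. ∎

## E Limitations

The results concern the limit $\eta,\rho\to0$ on a fixed problem, and we report no experiments. The counterexamples use constructed features that rotate quickly, so they do not show how large the torque is in standard networks. For $b\ge2$, the Eigen-SAM results require $\alpha<\frac12$, which covers every value in the tuning grid of Luo et al. We follow their algorithm as stated, with power iteration on the full Hessian. The full-batch flattening theorem is quoted from Wen et al. under their hypotheses and is not used in our proofs.
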